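# Finite Termination Properties of Iterative Methods for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected relaxation for linear complementarity problems is studied as a finite method. We show that a matrix is a P-matrix if and only if some finite list of single-coordinate relaxations, fixed in advance, reaches an exact solution for every right-hand side and every nonnegative starting point.

For integer matrices of order $n$ satisfying Ahn's convergence condition, a list of $3^n\cdot\mathrm{poly}$ bits suffices. For integer M-matrices with a symmetric sparsity pattern $\Gamma$, started from the origin, $c(\Gamma)\cdot\mathrm{poly}$ bits suffice, where $c(\Gamma)$ counts the connected vertex sets of $\Gamma$. Here poly is polynomial in $n$, the bit length of the entries and $1/(1-\nu)$, where $\nu$ is the spectral radius of the absolute Jacobi matrix. For every $\Gamma$ we also give an M-matrix requiring $c(\Gamma)/2$ bits of rational parameters, even with arbitrary triangular splittings.

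## 1. INTRODUCTION

Quadratic programs, economic equilibria and discretized free-boundary problems lead to the *linear complementarity problem* (LCP): given $M\in R^{n\times n}$ and $q\in R^n$, find $z$ with

(1) $\quad z\ge0,\quad Mz+q\ge0,\quad z^T(Mz+q)=0.$

Its algorithms are traditionally divided into two groups. *Direct* methods, such as those of Chandrasekaran [8] and Murty [14], stop at an exact solution after solving linear systems selected according to $q$. *Iterative* methods work with the original matrix and approach the solution in the limit. A standard family is

(2) $\quad z^{k+1}=[z^k-E^k(Mz^k+q+K^k(z^{k+1}-z^k))]_+,$

where $E^k$ is diagonal and $K^k$ is strictly upper or lower triangular.

Cryer [10] and Mangasarian [13] studied such iterations for symmetric $M$. Ahn [1, 2] removed symmetry. He proved geometric convergence for constant parameters, with $E$ positive diagonal, whenever

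(3) $\quad \rho(G)<1,\qquad G=(I-E|K|)^{-1}|I-E(M-K)|.$

Later convergence results cover symmetric semidefinite matrices (Luo and Tseng [12]), modulus-based splittings (Bai [6]), and all P-matrices by other projection methods (Alcantara and Lee [3]). See [9] and the recent survey [11].

Less is known about reaching the solution with a predetermined sequence of operations. For positive definite linear equations, Richardson's iteration terminates when its steps are the reciprocal eigenvalues (see Young [16]). The procedure of Brennan and Schwartz [7] is predetermined, but requires a tridiagonal problem whose solution has a special support. Every continuous piecewise linear map can be computed by a finite network of linear maps and positive parts [5], but such networks use auxiliary variables and arbitrary matrices. We know of no earlier characterization of the matrices for which projected relaxation itself can be made to terminate for all $q$.

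This paper asks whether Ahn's convergence can be improved to termination, with parameters depending on $M$ alone, and at what cost. We allow $E^k$ to have zero diagonal entries, which Ahn does not, so that coordinates can be relaxed one at a time. Relaxation factors may exceed 2, and arithmetic is exact.

In this setting termination is possible precisely for P-matrices (Theorem 1), a class much larger than that given by (3). For rational parameters, Theorem 2 gives a lower bound on their total bit length for every symmetric sparsity pattern. Theorem 3 matches it up to polynomial factors for M-matrices started from the origin. Theorem 4 gives a singly exponential upper bound throughout Ahn's class.

## 2. PRELIMINARIES

We use the maximum norm and its induced matrix norm. Inequalities, absolute values and positive parts are componentwise. For an index set $S$, the complement is $\bar S$ and the indicator vector is $\mathbf 1_S$. An empty vector has norm zero.

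A *P-matrix* has all principal minors positive. We use two facts [9, Section 3.3]. First, $M$ is a P-matrix if and only if (1) has exactly one solution $z^*$ for each $q$. Second, a P-matrix has a constant $\sigma>0$ such that

(4) $\quad \max_i x_i(Mx)_i\ge\sigma\|x\|^2\quad$ for all $x$.

If the diagonal part $D$ of $M$ is positive, put $J=I-D^{-1}M$ and $\nu=\rho(|J|)$. We call $M$ *quasi-dominant* if $\nu<1$. Equivalently, there is $v>0$ with $M_{ii}v_i>\sum_{j\ne i}|M_{ij}|v_j$ for all $i$. Such matrices are P-matrices, and those with $J\ge0$ are the *M-matrices*. The following identification of Ahn's class is standard.

**Lemma 1:** Condition (3) holds for some $E$ and $K$ if and only if $M$ is quasi-dominant.

**Proof:** For sufficiency take $E=D^{-1}$ and $K=0$. Conversely, under (3) the vector $v=(I-G)^{-1}(I-E|K|)^{-1}\mathbf 1$ is positive, and
$$|I-EM|v\le E|K|v+|I-E(M-K)|v=v-\mathbf 1.$$
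Row $i$ gives $M_{ii}v_i>\sum_{j\ne i}|M_{ij}|v_j$. ///

Let $\Gamma$ be an undirected graph on $\{1,\dots,n\}$. We say that $M$ *has graph* $\Gamma$ if, for $i\ne j$, $M_{ij}\ne0$ exactly when $ij$ is an edge. The values $M_{ij}$ and $M_{ji}$ may differ. A nonempty vertex set is *connected* if it induces a connected subgraph, and $c(\Gamma)$ is the number of connected sets.

## 3. ITERATIVE ALGORITHM

Consider a finite sequence $(E^k,K^k)$, $0\le k<N$, with $E^k\ge0$. It is *exact* if the vector $z^N$ in (2) solves (1) for every $q$ and every $z^0\ge0$. It is *exact from the origin* if this holds for every $q$ with $z^0=0$. If its entries are rational, its *size* is the total number of binary digits in the numerators and denominators of the nonzero entries.

Our constructions use $K^k=0$ and one nonzero entry in each $E^k$.

**Algorithm 1:** A *schedule* is a finite list of *steps* $(i,e)$ with $e>0$. Starting from $z\ge0$, carry out for each step in turn
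$$z_i\leftarrow\bigl(z_i-e(Mz+q)_i\bigr)_+.$$

A step reads one row of $M$ and leaves every solution of (1) fixed. The size of a schedule is at least its number of steps. Products of schedules denote concatenation from left to right. We first treat linear equations.

**Lemma 2:** Let $M$ be a P-matrix and $S$ an index set. There is a schedule $W_S$ of at most $n^2$ steps, with indices in $S$, which when run *without projection* ends with $(Mz+q)_S=0$, for every $q$ and every starting vector. If $M$ has integer entries of absolute value at most $2^L$, the step lengths are rationals with bit length polynomial in $n$ and $L$.

**Proof:** Given $u\ne0$, use (4) to choose $i$ with $e=u_i/(Mu)_i>0$. The linear operation $x_i\leftarrow x_i-e(Mx)_i$, applied to $u$, replaces $u_i$ by zero. By repetition, at most $n$ such operations, with indices in the support of $u$, send all multiples of $u$ to zero.

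Let $W_\emptyset$ be empty. Suppose that $S=T\cup\{k\}$, $k\notin T$, and that $W_T$ has been constructed. Let $\hat z$ agree with $z$ off $S$ and satisfy $(M\hat z+q)_S=0$. Unprojected steps in $S$ act on $x=z-\hat z$ by the operations above.

After $W_T$ we have $x_{\bar S}=0$ and $(Mx)_T=0$. Thus $x$ is a multiple of the vector $u$ obtained by padding column $k$ of $\operatorname{adj}M_{SS}$ with zeros. Append the steps that send this $u$ to zero. The entries of $u$ are signed minors of $M$, which gives the bit bound. ///

## 4. TERMINATION PROPERTIES

Trying every $W_S$ is not enough. A positive component of $z^*$ can be arbitrarily small, so no fixed amount of preliminary iteration is sure to make the problem linear. The next lemma handles the components one scale at a time, in the spirit of Vavasis and Ye [15].

Let $\alpha$ be an index set, and let $b\ge0$ satisfy $b_\alpha=0$. A *model run* for $(\alpha,b)$ executes a schedule with $q=b$, omits the projection at indices in $\alpha$, and starts from any $x$ with $x_{\bar\alpha}\ge0$. Each of its steps fixes zero. A schedule is *annihilating* if all its model runs, for all $(\alpha,b)$, end at zero.

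**Lemma 3:** Let $M$ be a P-matrix and $H$ an annihilating schedule. Suppose that the schedule $C$ multiplies $\|z-z^*\|$ by at most $1/2$, for all $q$ and all $z\ge0$. Put $\Lambda=\prod(1+e\|M\|)$, taken over the steps of $H$, and let $2^t>\Lambda^2$. Then $(HC^t)^nH$ is exact.

**Proof:** Put $w^*=Mz^*+q$ and $x=z-z^*$. A step acts by
$$x_i\leftarrow\max\{-z_i^*,\ x_i-e(Mx+w^*)_i\}.$$
This map fixes zero and has Lipschitz constant at most $1+e\|M\|$. At the start of an application of $H$, define
$$r=\|x\|,\qquad \alpha=\{i:z_i^*>\Lambda r\},\qquad s=\|z^*_{\bar\alpha}\|.$$
Then $w^*_\alpha=0$. Throughout $H$, at an index in $\alpha$, the second argument of the maximum has absolute value at most $\Lambda r$. The projection there has no effect.

Compare this run with the model run $y$ for $(\alpha,w^*)$ that starts at $y_\alpha=x_\alpha$, $y_{\bar\alpha}=(x_{\bar\alpha})_+$. Initially $\|x-y\|\le s$. Off $\alpha$, the lower bounds $-z_i^*$ and $0$ differ by at most $s$. Hence a bound $\|x-y\|\le\mu s$ with $\mu\ge1$ becomes $\|x-y\|\le(1+e\|M\|)\mu s$ after one step. The model run ends at zero, so $H$ ends with $\|x\|\le\Lambda s$.

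If $s=0$, the solution has been reached. Otherwise the error $r'$ after $C^t$ satisfies $\Lambda r'<s\le\Lambda r$. The set $\alpha$ is then strictly larger at the next application of $H$. This can happen at most $n$ times. ///

**Theorem 1:** The following are equivalent for a real square matrix $M$.

(i) $M$ is a P-matrix.

(ii) $M$ has an exact schedule.

(iii) Some finite sequence of parameters in (2) is exact.

Uniqueness of solutions is not assumed in (ii) or (iii). The induction below, which solves for all variables but one, follows the pattern of Murty's least-index method [14]. Here, however, no decision may depend on $q$.

**Proof of Theorem 1:** Clearly (ii) implies (iii).

Assume (iii). The map $\Phi(q,z^0)=z^N$ is continuous and fixes solutions, as one sees by evaluating (2) in triangular order. The solution set for $q$ is therefore $\Phi(q,R^n_+)$, which is nonempty and connected.

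For nonempty $S$, the vector $\mathbf 1_S$ solves (1) with $\bar q=\mathbf 1_{\bar S}-M\mathbf 1_S$. For $q$ near $\bar q$, the solution $z=\Phi(q,\mathbf 1_S)$ has $z_S>0$ and $(Mz+q)_{\bar S}>0$, so $M_{SS}z_S=-q_S$. The range of $M_{SS}$ thus has interior, and $M_{SS}$ is nonsingular. Consequently each support carries at most one solution. Every solution set is finite and connected, hence a single point. This proves (i).

Now assume (i), and use induction on $n$, beginning with the empty schedule for $n=0$. Let $U_k$ be exact for the principal submatrix omitting $k$. In the full problem, $U_k$ preserves $z_k$ and establishes the conditions of (1) at all other indices.

By (4), a vector with $x_i(Mx)_i\le0$ for all $i\ne k$ satisfies $x_k(Mx)_k\ge\sigma\|x\|^2$. Hence

(5) $\quad \sigma\|x\|\le\|M\|\,|x_k|,\qquad (Mx)_k=\tau x_k$ for some $\tau\in[\sigma,\|M\|^2/\sigma]$.

*Construction of $C$.* After $U_n$, complementarity shows that (5) applies to $x=z-z^*$ with $k=n$. Put $e=\sigma/\|M\|^2$. The step $(n,e)$ then multiplies $|x_n|$ by at most $1-e\sigma$. Thus $C=(U_n\,(n,e))^mU_n$ multiplies the error by at most $(\|M\|/\sigma)(1-e\sigma)^m$. Choose $m$ to make this at most $1/2$.

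*Construction of $H$.* Let $H$ consist of $W_{\{1,\dots,n\}}$ followed by the blocks
$$U_k\,(k,1/\sigma)\,U_k,\qquad k=1,\dots,n.$$
If $\alpha$ contains every index, the first part sends a model run to zero. Otherwise consider a block with $k\notin\alpha$.

For any given model run of $U_k$ and sufficiently large $h$, the vectors $z=x+h\mathbf 1_\alpha$ form an ordinary run with $q=b-hM\mathbf 1_\alpha$, in which $z_\alpha$ stays positive. At its end, therefore, $x_i(Mx+b)_i=0$ for $i\ne k$. This gives $x_i(Mx)_i=-x_ib_i\le0$, so (5) applies.

In particular, $(Mx+b)_k\ge\sigma x_k$ after the first $U_k$, and the middle step sets $x_k=0$. After the second $U_k$, (5) gives $x=0$. Thus $H$ is annihilating, and Lemma 3 gives (ii). ///

We turn to the cost of termination. Counting primes to bound bit length is an idea used by Alekseev [4] in proof complexity. Here we need many distinct primes in the principal minors of a matrix with a prescribed graph.

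**Theorem 2:** There is an absolute constant $\gamma$ with the following property. For every graph $\Gamma$ on $n$ vertices there is an integer M-matrix with graph $\Gamma$, entries of absolute value at most $2^{\gamma n}$, and $\nu\le1/2$, for which every rational parameter sequence in (2) that is exact from the origin has size at least $c(\Gamma)/2$.

**Proof:** *Primes that must occur.* Let $M$ be an integer P-matrix, and let a prime $p$ divide $\det M_{SS}$. Choose a positive integer vector $u$ with $u\not\equiv0$ and $M_{SS}u\equiv0\pmod p$. Put $q_S=-M_{SS}u/p$, and take large positive integers for the other components of $q$. Then $q$ is integral and $z^*_S=u/p$.

If $p$ divides no denominator of a parameter, it divides no denominator of an iterate started at zero. So $z^*$ is never reached. It suffices to find $M$ whose principal minors have at least $c(\Gamma)/2$ distinct prime factors in total.

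*Distinct polynomials.* Let $A$ be the adjacency matrix of $\Gamma$ plus a diagonal matrix with independent entries uniform on $\{1,\dots,4^n\}$. For distinct connected sets $S,T$, we may assume that some $i$ lies in $S\setminus T$. By the Perron–Frobenius theorem, $\rho(A_{SS})$ is strictly increasing in $A_{ii}$, whereas $\rho(A_{TT})$ does not depend on it. They coincide with probability at most $4^{-n}$. There are fewer than $4^n$ pairs, so we can fix $A$ with all these radii distinct.

Let $f_S$ be the minimal polynomial of $\rho(A_{SS})$. It is a monic integer factor of the characteristic polynomial of $A_{SS}$. Its roots lie in $[-B,B]$, where $B=4^n+n$, and the largest is $\rho(A_{SS})$. The $f_S$ are therefore distinct irreducible polynomials.

Their product has degree $m\le n2^n$ and a nonzero integer discriminant $\Delta$ with $|\Delta|\le(2B)^{m^2}$. Put $y=2+\log|\Delta|\le2^{O(n)}$. Splitting the primes at $y$ and using Mertens' estimate $\sum_{p\le y}(\log p)/(p-1)=\log y+O(1)$, we obtain

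(6) $\quad\displaystyle\sum_{p\mid\Delta}\frac{\log p}{p-1}\le\log y+O(1)+\frac{\log|\Delta|}{y-1}=O(n).$

*Distinct primes.* Let $X=2^{\beta n}\ge3B$, with $\beta$ a large absolute integer. Choose an integer $t$ uniformly from $[X,2X)$, and put $M=tI-A$. This matrix has the required graph, entry bound and value of $\nu$.

Fix $f=f_S$, of degree $d$. Then $(X/2)^d\le f(t)\le(3X)^n$. Extend the valuation $\operatorname{ord}_p$ to the splitting field of $f$. Each root $\xi$ is an algebraic integer, so
$$0\le\operatorname{ord}_p(t-\xi)\le\operatorname{ord}_p f(t)\le\ell:=\lceil n\log_2(3X)\rceil.$$
For an integer $j\ge0$, the integers $t$ with $\operatorname{ord}_p(t-\xi)>j$ occupy at most one residue class modulo $p^{j+1}$. This event has probability at most $p^{-j-1}+1/X$. Summing over $j<\ell$ and over the roots gives
$$\mathbb E\operatorname{ord}_p f(t)\le d\left(\frac1{p-1}+\frac{\ell}{X}\right).$$

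Let $Y=\sum_{p\mid\Delta}\operatorname{ord}_p f(t)\log p$. For large $\beta$ we have $\ell y\le X$, so (6) gives $\mathbb EY\le c_0nd$, with $c_0$ independent of $\beta$. If every prime factor of $f(t)$ divides $\Delta$, then $Y\ge d\log(X/2)$. By Markov's inequality this has probability at most $1/2$, once $\beta$ is large.

Hence, for some $t$, at least half of the connected sets $S$ have a prime $p_S$ dividing $f_S(t)$ but not $\Delta$. These primes are distinct: a prime dividing both $f_S(t)$ and $f_T(t)$ makes $t$ a multiple root of the product modulo that prime, and so divides $\Delta$. Finally, $f_S(t)$ divides $\det M_{SS}$. ///

The matrices $K^k$ in Theorem 2 may be dense. The proof also applies when the order and number of iterations depend on $q$, provided that all parameters come from one finite rational list.

## 5. SPECIFIC ALGORITHMS AND TERMINATION RESULTS

In this section $M$ is quasi-dominant, with integer entries of absolute value at most $2^L$. We write poly for a quantity bounded by a fixed polynomial in $n$, $L$ and $1/(1-\nu)$.

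Put $\theta=(1+\nu)/2$ and $v=(I-|J|/\theta)^{-1}\mathbf 1\ge\mathbf 1$. Then $|J|v\le\theta v$. Since $|\det(I-|J|/\theta)|\ge((1-\nu)/2)^n$, Cramer's rule gives $\log\|v\|\le\mathrm{poly}$.

With $V=\operatorname{diag}(v)$, the substitution $z=Vz'$ replaces $M$ by $V^{-1}MV$ and leaves every step $(i,e)$ unchanged. We retain the schedules $W_S$ of the integer matrix, but carry out the analysis in the scaled variables. We may thus assume that $\|J\|\le\theta$ and $\|M\|\le2^{L+1}$. Every nonzero entry of $J$ then has absolute value at least $\eta=2^{-L}/\|v\|$, and $\log(1/\eta)\le\mathrm{poly}$.

The *factor* of a step $(i,e)$ is $\omega=eM_{ii}$. Let $\Sigma_S$ be a Gauss–Seidel sweep on $S$, that is, one step of factor 1 at each index of $S$.

**Theorem 3:** An integer M-matrix with graph $\Gamma$ has a rational schedule of size $c(\Gamma)\cdot\mathrm{poly}$ that is exact from the origin.

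**Proof:** Let $\Lambda$ be the maximum, over connected $S$, of the product of $1+2\omega$ over the steps of $W_S$. Put $R=4\eta^{-2n}$ and $\varepsilon=2^{-n-1}$. Choose an integer $t\le\mathrm{poly}$ with

(7) $\quad 4R(4/\eta)^n\theta^t\Lambda\le\varepsilon.$

The schedule treats the connected sets in order of increasing cardinality, and applies $\Sigma_S^{t+1}W_S$ for each $S$. It has the stated size. We compare it with an ideal process that solves each subproblem exactly.

Put $a=z^*$ and $d=a-z$. Whenever $a_i>0$ or $d\ge0$, a step takes the form

(8) $\quad d_i\leftarrow\min\{a_i,\ (1-\omega)d_i+\omega(Jd)_i\}.$

Indeed, $(Mz^*+q)_i=0$ if $a_i>0$. If $a_i=0$ and $d\ge0$, both the actual step and (8) leave $d_i=0$.

For $0\le d\le a$, repeated sweeps on $S$ converge to the unique vector $u=P_Sd$ satisfying
$$u_{\bar S}=d_{\bar S},\qquad u_i=\min\{a_i,(Ju)_i\}\quad(i\in S).$$
Steps of factor 1 preserve inequalities $d\le\lambda d'$ between nonnegative vectors, for $\lambda\ge1$. Hence so does $P_S$.

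*The ideal process.* Start with $g=a$, and replace $g$ by $P_Sg$ for each set in order. By induction over steps of factor 1, the vector $g$ never increases and satisfies

(9) $\quad g_i\ge\min\{a_i,(Jg)_i\}\quad$ for all $i$.

Let $\partial T$ be the set of vertices outside $T$ adjacent to $T$. Just after $T$ is treated, $\|g_T\|\le\theta\max\{\|g_T\|,\|g_{\partial T}\|\}$. From then on,

(10) $\quad \|g_T\|\le\theta\|a_{\partial T}\|.$

Taking $T$ to be a component of $\Gamma$ shows that the ideal process ends at zero.

*A dichotomy.* For consecutive ideal vectors $g$ and $h=P_Sg$, at least one of the following holds:

(a) $g\le Rh$;

(b) for some $s>0$, all $j\in S$ satisfy $a_j\ge s$, $h_j\le s/4$ and $g_j\le Rs$.

Suppose that (a) fails. Among the indices with $g_i>Rh_i$, choose one maximizing $s=g_i$. Let $T$ be the component containing $i$ in the subgraph induced by $\{j:a_j\ge s\}$. Since $\|a_{\partial T}\|<s$, (10) shows that $T$ was not treated before $S$. In particular, it is not a proper subset of $S$.

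Apply (9) to $g$ and to $h$ along paths in $T$. For $j\in T$ this gives
$$g_j\ge\eta^ns,\qquad h_i\ge\eta^n\min\{s,h_j\}.$$
As $h_i<s/R$, we obtain $h_j<\eta^ns/4<g_j$. Since $h=g$ off $S$, it follows that $T\subseteq S$, and so $T=S$. Finally, by the choice of $i$, each $j\in S$ has $g_j\le s$ or $g_j\le Rh_j$. This proves (b).

*The actual process.* We show that after $r$ sets have been treated,

(11) $\quad \lambda^{-1}g\le d\le\lambda g,\qquad \lambda=(1-\varepsilon)^{-r}\le2.$

This holds initially. Assume it holds before $S$ is treated, and put $u=P_Sd$. Then $\lambda^{-1}h\le u\le\lambda h$, so it suffices to show that the block for $S$ ends with $|d-u|\le\varepsilon u$. Every step (8) in $S$ fixes $u$. It therefore replaces $|d_i-u_i|$ by at most

(12) $\quad |1-\omega|\,|d_i-u_i|+\omega(J|d-u|)_i.$

In case (b), we have $u_i=(Ju)_i\le s/2$ on $S$, and initially $\|d-u\|\le2Rs$. During $W_S$, the second argument of the minimum in (8) differs from $u_i$ by at most $2Rs\theta^t\Lambda<s/2$. No projection takes effect. By Lemma 2 the output satisfies $d=Jd$ on $S$, and hence equals $u$.

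In case (a), we have $u/4\le d\le4Ru$, and the sweeps preserve these bounds. Put
$$F=\{i\in S:(Ju)_i<4a_i\}.$$
While $d\ge u/4$, each $i\in S\setminus F$ has $(Jd)_i\ge a_i=u_i$. The first sweep sets $d_i=u_i$ there, and later steps of any factor leave it unchanged. Thus $d-u$ vanishes off $F$ after the first sweep.

For $i\in F$ we have $u_i\ge(Ju)_i/4$. Consequently, on any component $Q$ of $F$,
$$\|u_Q\|\le(4/\eta)^nu_i\qquad(i\in Q).$$
After the first sweep, $\|(d-u)_Q\|\le4R\|u_Q\|$. By (12), each further sweep multiplies this deviation by at most $\theta$, and each step of $W_S$ by at most $1+2\omega$. Induction over the steps, using (7), gives $|d-u|\le\varepsilon u$ throughout $W_S$. This also maintains the hypothesis $d\ge u/4$.

Hence (11) holds to the end, where $g=0$ forces $d=0$. ///

**Corollary:** Among integer M-matrices with graph $\Gamma$, entries of absolute value at most $2^{\gamma n}$, and $\nu\le1/2$, the worst-case minimum size of a rational sequence exact from the origin lies between $c(\Gamma)/2$ and $n^{O(1)}c(\Gamma)$.

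For a path, which corresponds to tridiagonal matrices, $c(\Gamma)=n(n+1)/2$ and the cost is polynomial. For a star, $c(\Gamma)=2^{n-1}+n-1$, although elimination causes no fill. For a grid with two rows, $c(\Gamma)\ge2^{n/2}$, so bandwidth two already forces exponential size. By Lemma 2, the linear equations with the same matrices have unprojected schedules of polynomial size. The exponential cost is therefore due to complementarity.

**Theorem 4:** Every integer quasi-dominant matrix, and hence every integer matrix satisfying (3), has an exact rational schedule of size $3^n\cdot\mathrm{poly}$.

**Proof:** Put $m=\lceil1/(1-\theta)\rceil$. A full sweep multiplies the error by at most $\theta$, so $m$ full sweeps serve as $C$ in Lemma 3.

Fix $\alpha$. Adding one index at a time, we construct for $S\supseteq\alpha$ a schedule $H_S$, with indices in $S$, whose model runs for every $(\alpha,b)$ end with

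(13) $\quad \|x_S\|\le\|x_{\bar S}\|.$

Take $H_\alpha=W_\alpha$. It ends with $x=Jx$ on $\alpha$, which implies (13). For $S=T\cup\{k\}$, where $\alpha\subseteq T$ and $k\notin T$, take
$$H_S=H_T\,(k,m/M_{kk})\,H_T\,\Sigma_S^{m^2}.$$

Let $f=\|x_{\bar S}\|$, which stays constant. After the first $H_T$ we have $\|x\|=\max\{x_k,f\}$. Since $b_k\ge0$ and $m(1-\theta)\ge1$, the next step replaces $x_k$ by at most
$$\bigl((1-m)x_k+m\theta\max\{x_k,f\}\bigr)_+\le mf.$$
The second $H_T$ therefore ends with $\|x\|\le mf$. Each sweep then leaves $\|x_S\|$ at most $\theta$ times the preceding value of $\|x\|$. As $m\theta^{m^2}\le1$, (13) follows.

For $S=\{1,\dots,n\}$, (13) says that $x=0$, and the schedule has $2^{n-|\alpha|}\cdot\mathrm{poly}$ steps. Concatenating over all $\alpha$ gives an annihilating schedule with $3^n\cdot\mathrm{poly}$ steps, each of poly bits. Its constant in Lemma 3 satisfies $\log\Lambda\le3^n\cdot\mathrm{poly}$, and that lemma completes the proof. ///

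Three questions are left open. For quasi-dominant matrices the exponential base lies between 2 and 3, and we have not determined it. Theorem 2 bounds bit length, so it does not exclude short sequences with irrational or extremely long parameters. Finally, we do not know whether Theorem 1 remains true when every diagonal entry of every $E^k$ must be positive.
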